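# When Is the Bayes Predictor of an Embedding Lipschitz? A Square-Root Law for Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding-based generalization bounds assume that the Bayes predictor of a hidden layer, the conditional mean of the label given the embedding, is Lipschitz. We ask when this follows from smoothness of the data and of the network. Let the data lie on an $m$-dimensional manifold, and let a generic smooth encoder discard $q$ of these dimensions. For $q\ge46$, we prove that the Bayes predictor is locally Lipschitz in the bulk of the embedding distribution if and only if $m<2(q-1)(q-2)$, and continuous there if and only if $m<2q^2$. For smaller $q$ both conditions remain necessary, and discarding three more dimensions suffices. The layer must therefore discard about $\sqrt{m/2}$ dimensions, whereas projection theorems ask for $m/2$. We also find the exact Hölder exponent over a range of dimensions, and transfer the result to almost every choice of weights in a network with a wide first layer.

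## 1. Introduction

Yu et al. (2026) bound the generalization gap of a trained network through the embedding $Z=f(X)$ at a hidden layer. Their bound multiplies a Wasserstein rate, which improves as the dimension of $Z$ falls, by a sensitivity factor. Part of that factor is the Lipschitz constant of the layer's Bayes predictor $F_f^*(z)=\mathbb E[Y\mid f(X)=z]$. They assume that this constant is finite and list the assumption among their limitations.

The assumption depends on the dimension. A layer that lowers dimension averages the label over the fibers of $f$, and fibers appear, vanish and change shape at critical points. This can make $F_f^*$ irregular even when the network and the data are smooth. How much dimension must a layer discard for its Bayes predictor to be Lipschitz?

Suppose that $f$ maps an $m$-dimensional data manifold to $\mathbb R^d$, and put $q=m-d$. We show that for generic encoders the threshold is

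$$q>\tfrac32+\sqrt{\tfrac m2+\tfrac14}.$$

This is exact for $m\ge3784$ and correct within three dimensions for every $m$.

The square root has a simple source. A drop of $c$ in the rank of the Jacobian imposes $c(q+c)$ conditions, so it can persist under perturbation once $c(q+c)\le m$. At such a point the encoder resembles $c$ quadratic forms in $q+c$ variables, and its density has a singularity of order $(q-c)/2$. The main work is to show that no other degeneracy does more harm.

Our contributions are:

1. We determine when the Bayes predictor of a generic encoder is continuous, Lipschitz or Hölder (Theorem 4.1).
2. We prove a sharp lower bound on the number of conditions needed to create a singularity that obstructs this regularity (Theorem A.4).
3. We transfer the result to deep networks, and show that regularity up to the edge of the support can fail however large $q$ is (Section 5).

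## 2. Related Works

**Representation-Based Bounds.** The intrinsic dimension of hidden layers correlates with accuracy (Ansuini et al., 2019). Yu et al. (2026) relate it to generalization using the rates of Weed and Bach (2019). Smoothness of the label's conditional mean given a model's output is also a hypothesis in calibration testing (Lee et al., 2023). These works do not derive such smoothness.

**Typical Projections.** Averaging Fourier energy over projections shows that almost every $d$-dimensional projection of an $m$-dimensional measure has a continuous density if $m>2d$, and a $C^1$ density if $m>2d+2$. Peres and Schlag (2000) extend this to nonlinear families, and Geman and Horowitz (1980) survey related results for random fields. These are the closest results we know for typical maps. They cover fractal measures, but require $q>m/2$. For $d=1$ the generic singularities go back to Van Hove (1953).

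**Singularities and Pushforward Measures.** A flat algebraic map whose fibers have rational singularities preserves continuity of compactly supported densities (Aizenbud and Avni, 2016; Reiser, 2018). Glazer et al. (2022) and Kosov and Zhukova (2026) bound integrability and regularity for given analytic or polynomial maps. Rational singularities are known for systems of high rank (Kazhdan and Ziegler, 2020) and, with sharp thresholds, for Gram maps (Xie, 2026). We determine instead which singularities a generic map can have.

Counting conditions on jets follows Thom and Mather (see Mather, 1971). Counts based on the rank of the quadratic part appear in Eckl and Pukhlikov (2014). Here the sharp constant also needs the cubic part. We measure a system of equations by the minimal exponent of a single auxiliary function, as Chen et al. (2024) do.

## 3. Preliminaries

### 3.1 Encoders and Bayes Predictors

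**Definition 3.1 (Encoder).** Let $M$ be the data manifold, of dimension $m$. An *encoder* is a smooth map $f:M\to\mathbb R^d$ with $1\le d<m$. We write $q=m-d$. A property is *generic* if it holds on an open dense subset of $C^\infty(M,\mathbb R^d)$.

**Definition 3.2 (Bayes predictor and bulk).** The *Bayes predictor* is $F_f^*(z)=\mathbb E[Y\mid f(X)=z]$. The *bulk* $\Omega_f$ is the image of the set where $df$ has rank $d$. We say that $F_f^*$ has a given regularity if some version of it does.

**Remark.** This predictor minimizes squared loss, and also cross-entropy for one-hot labels. The bulk is open. By Sard's theorem it has probability one whenever $f(X)$ has a density. We write $C^s$ for the local Hölder class of non-integer order $s>0$.

### 3.2 The Minimal Exponent

**Definition 3.3 (Minimal exponent).** Let $P\ne0$ be a complex polynomial with $P(p)=0$. Its local Bernstein–Sato polynomial $b_p$ is the monic polynomial of least degree such that $b_p(s)P^s=\mathcal L(s)P^{s+1}$, for some differential operator $\mathcal L(s)$ defined near $p$ and polynomial in $s$. Put $\tilde b_p=b_p/(s+1)$. The *minimal exponent* $\alpha_p(P)$ is the smallest root of $\tilde b_p(-s)$. It is $\infty$ if $p$ is not critical. In general we put $\alpha_p(P)=\alpha_p(P-P(p))$, and $\alpha_p(P)=0$ for constant $P$.

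The minimal exponent is invariant under analytic changes of coordinates and nonzero scalings. Also $\alpha_0(x^2)=\alpha_0(yx^2)=\frac12$.

**Theorem 3.4 (Known properties).**

- **(i)** Restricting $P$ to an affine subspace through $p$ does not increase $\alpha_p$.
- **(ii)** In bounded degree, the set $\{(P,p):\alpha_p(P)<a\}$ is Zariski closed.
- **(iii)** $\alpha_{(p,p')}(P(x)+P'(x'))=\alpha_p(P)+\alpha_{p'}(P')$.
- **(iv)** If $P$ is real, $\psi\in C_c^\infty$, and $\alpha_p(P)\ge a$ on $\operatorname{supp}\psi$, then $\int e^{i\lambda P}\psi=O(\lambda^{-a+\epsilon})$ for every $\epsilon>0$.

Parts (i) and (ii) are Theorem E of Mustață and Popa (2020). Only finitely many values of $\alpha$ occur in (ii), by Lyubeznik (1997). Part (iii) is the Thom–Sebastiani theorem (Saito, 1994; Maxim et al., 2020). Part (iv) is a standard consequence of Malgrange (1974), recalled in Appendix A.1.

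**Remark.** Give the variables nonnegative rational weights. By (ii), replacing $P$ with its part of lowest weight does not increase $\alpha_0$.

### 3.3 Standing Assumptions

**Assumption 3.5 (Smooth data).** $M$ is a closed connected smooth manifold. The law $\mu$ of $X$ has a smooth positive density.

**Assumption 3.6 (Smooth, informative labels).** The function $\eta(x)=\mathbb E[Y\mid X=x]$ is smooth and nonconstant.

## 4. Main Theoretical Results

### 4.1 Dimension-dependent regularity

For an integer $0\le j<q$, put

$$m_j=(q-j)(2q-j),\qquad q_j=\max\{43+\tfrac32j,\ 20+4j\}.$$

**Theorem 4.1 (Regularity of the Bayes predictor).**

**(a)** Suppose that one of the following holds:

- $q\ge q_j$ and $m<m_j$;
- $j\le2$, $q>j+3$ and $m<m_{j+3}$.

Then for generic $f$, every smooth $\phi$ and every $s<(j+1)/2$, the measure $f_*(\phi\mu)$ has a $C^s$ density on $\mathbb R^d$. Consequently $F_f^*\in C^s(\Omega_f)$.

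**(b)** Suppose that $m\ge m_j$. Then there is a nonempty open set of encoders for which $F_f^*\notin C^s(\Omega_f)$ for every $s>j/2$. For $j=0$ there is such a set on which $F^*_f$ is not continuous on $\Omega_f$. For $j=2$ there is such a set on which it is not locally Lipschitz on $\Omega_f$.

**Remarks.**

- **Exact exponent.** If $q\ge q_j$ and $m_{j+1}\le m<m_j$, the supremum of the generic Hölder exponents is exactly $(j+1)/2$.
- **Uniformity over tasks.** The generic set in (a) is defined by a condition on the first three derivatives of $f$. It does not depend on $\mu$ or $\eta$.
- **Robust failure.** Part (b) applies to every data distribution satisfying our assumptions.

### 4.2 The Lipschitz threshold

**Corollary 4.2 (Square-root law).** For $q\ge46$, the Bayes predictor is generically locally Lipschitz on the bulk if and only if $m<2(q-1)(q-2)$. For $q\ge43$, it is generically continuous there if and only if $m<2q^2$. Each condition is necessary for every $q\ge1$, and is sufficient whenever it holds with $q$ replaced by $q-3\ge1$.

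*Proof.* Take $j=2$ and $j=0$, and note that $m_{j+3}$ is at least the value of $m_j$ at $q-3$. For Lipschitz failure when $q\le2$, use (b) with $j=q-1$, for which $m_j=q+1\le m$. ∎

| Data dimension $m$ | Lipschitz regularity fails on an open set | It holds generically | Projection condition $m>2d+2$ |
|---|---|---|---|
| 50 | $q\le6$ | $q\ge9$ | $q\ge27$ |
| 100 | $q\le8$ | $q\ge11$ | $q\ge52$ |
| 10,000 | $q\le72$ | $q\ge73$ | $q\ge5002$ |

**Summary.** A slight reduction of dimension can destroy the regularity of the Bayes predictor. A reduction by about $\sqrt{m/2}$ generically restores it. The proofs are in Appendix A.

## 5. Consequences for Networks

### 5.1 Almost every choice of weights

Let $M\subset\mathbb R^{w_0}$, and consider the network $z_0=x$, $z_k=\sigma(W_kz_{k-1}+b_k)\in\mathbb R^{w_k}$. Let $\sigma$ be real analytic and nonpolynomial with $\sigma'>0$, such as tanh or softplus.

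**Corollary 5.1.** Suppose that $w_1\ge\binom{m+3}3+m$ and $w_2\ge w_3\ge\cdots$. For Lebesgue-almost every choice of parameters, the conclusion of Theorem 4.1(a) holds at each layer $k\ge2$ whose width $d=w_k$ satisfies its hypothesis.

Conversely, networks with one hidden layer approximate smooth maps together with any finite number of derivatives (Pinkus, 1999, Theorem 4.1). For large $w_1$, the failures in (b) therefore occur at layer 2 on an open set of weights.

### 5.2 The edge of the support

The restriction to the bulk cannot be removed.

**Proposition 5.2.** For every $d\ge2$ and $q\ge1$, there is a nonempty open set of encoders for which $F^*_f$ is not continuous on the support of $f_*\mu$.

A global statement does hold after truncation. Let $\rho$ and $\rho_\eta$ be the densities of $f_*\mu$ and $f_*(\eta\mu)$. Under Theorem 4.1(a) with $j\ge2$, both are Lipschitz on $\mathbb R^d$, and $|\rho_\eta|\le\|\eta\|_\infty\rho$. Hence $\rho_\eta/\max(\rho,\delta)$ is globally $O(1/\delta)$-Lipschitz. It equals $F^*_f$ outside a set of probability at most $\delta\operatorname{vol}f(M)$.

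## 6. Discussion and Conclusion

Yu et al. observe that narrowing a layer can raise the Lipschitz constant of the downstream network. For the Bayes predictor, sufficient narrowing is what makes the local Lipschitz constant generically finite.

**Limitations.** For $q<46$ we locate the Lipschitz threshold only within three dimensions. We prove finiteness of Lipschitz constants without estimating their size. The results require smooth activations, and training could select weights in the exceptional null set.

**Conclusion.** For smooth data, the generic regularity of a layer's Bayes predictor is governed by the number of discarded dimensions, with a transition at $\sqrt{m/2}+O(1)$.

## Impact Statement

This is a mathematical study of an assumption used in learning theory. It involves no data or deployed systems.

## References

- Aizenbud, A. and Avni, N. Representation growth and rational singularities of the moduli space of local systems. *Invent. Math.* 204, 2016.
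- Ansuini, A., Laio, A., Macke, J. and Zoccolan, D. Intrinsic dimension of data representations in deep neural networks. *NeurIPS*, 2019.
- Chen, Q., Dirks, B., Mustață, M. and Olano, S. V-filtrations and minimal exponents for local complete intersections. *J. Reine Angew. Math.*, 2024.
- Eckl, T. and Pukhlikov, A. On the locus of nonrigid hypersurfaces. In *Automorphisms in Birational and Affine Geometry*, 2014.
- Geman, D. and Horowitz, J. Occupation densities. *Ann. Probab.* 8, 1980.
- Glazer, I., Hendel, Y. and Sodin, S. Integrability of pushforward measures by analytic maps. arXiv:2202.12446, 2022.
- Kazhdan, D. and Ziegler, T. Applications of algebraic combinatorics to algebraic geometry. arXiv:2005.12542, 2020.
- Kosov, E. and Zhukova, A. Nondegeneracy and regularity of polynomial pushforwards. arXiv:2608.01516, 2026.
- Lee, D., Huang, X., Hassani, H. and Dobriban, E. T-Cal: an optimal test for the calibration of predictive models. *JMLR* 24, 2023.
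- Lyubeznik, G. On Bernstein–Sato polynomials. *Proc. AMS* 125, 1997.
- Malgrange, B. Intégrales asymptotiques et monodromie. *Ann. Sci. ENS* 7, 1974.
- Mather, J. Stability of $C^\infty$ mappings VI: the nice dimensions. *Lecture Notes in Math.* 192, 1971.
- Maxim, L., Saito, M. and Schürmann, J. Thom–Sebastiani theorems for filtered D-modules and for multiplier ideals. *IMRN*, 2020.
- Mustață, M. and Popa, M. Hodge ideals for Q-divisors, V-filtration, and minimal exponent. *Forum Math. Sigma* 8, 2020.
- Peres, Y. and Schlag, W. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.* 102, 2000.
- Pinkus, A. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.
- Reiser, A. Pushforwards of measures on real varieties under maps with rational singularities. arXiv:1807.00079, 2018.
- Saito, M. On microlocal b-function. *Bull. SMF* 122, 1994.
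- Van Hove, L. The occurrence of singularities in the elastic frequency distribution of a crystal. *Phys. Rev.* 89, 1953.
- Weed, J. and Bach, F. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25, 2019.
- Xie, Y. Sharp FRS and singularity thresholds for off-diagonal Gram maps. arXiv:2610.02585, 2026.
- Yu, J. et al. Understanding generalization from embedding dimension and distributional convergence. arXiv:2601.22756, 2026.

## Appendix A. Proofs of Theoretical Results

**Roadmap.** Section A.1 collects tools. Sections A.2 and A.3 bound the codimension of the harmful jets. Sections A.4 and A.5 prove the two parts of Theorem 4.1. Section A.6 proves the results of Section 5.

### A.1 Auxiliary lemmas

We claim no novelty for this subsection, and give proofs to keep the paper self-contained.

To recall Theorem 3.4(iv), localize near $p$ and assume $P(p)=0$. By Malgrange, the integral has an asymptotic expansion in terms $\lambda^{-\gamma}\log^l\lambda$. The leading $\gamma$ is a pole of its Mellin transform $\Gamma(w)e^{i\pi w/2}\int(P+i0)^{-w}\psi$. Since $\mathcal L(-1)1=0$, the right side of

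$$\tilde b_p(s)(P+i0)^s=(s+1)^{-1}\mathcal L(s)(P+i0)^{s+1}$$

is holomorphic wherever $(P+i0)^{s+1}$ is. Thus $(P+i0)^s$ is holomorphic for $\operatorname{Re}s>-\alpha_p(P)$, and $\gamma\ge\alpha_p(P)$.

**Lemma A.1 (Cones).** Let $P(x,y)$ be homogeneous of degree $e\ge1$ in $x\in\mathbb C^n$, where $n\ge1$ and the variables $y$ may be absent. Let $V$ be an affine Zariski neighborhood of $y_0$. If $\gamma:=\alpha_{(0,y_0)}(P)<n/e$, then $\alpha_{(x,y)}(P)\le\gamma$ for some $x\neq0$ and $y\in V$.

*Proof.* Suppose not, so that $P\ne0$. On $\mathbb C^n\times V$, let $\mathcal D$ be the ring of differential operators and put $\mathcal M=(s+1)(\mathcal D[s]P^s/\mathcal D[s]P^{s+1})$. At a zero $p$ of $P$, the minimal polynomial of $s$ on $\mathcal M_p$ is $\tilde b_p$. The other stalks vanish.

It follows that $\mathcal M/(s+\gamma)\mathcal M$ is nonzero and supported on $\{x=0\}$. Its generator $g$, the class of $(s+1)P^s$, is killed by a power of the ideal $(x)$. It satisfies $Eg=-e\gamma g$, where $E=\sum x_i\partial_{x_i}$.

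Choose $g'=x^\beta g\neq0$ with $|\beta|$ maximal. Every $x_i$ kills $g'$, so $Eg'=-ng'$. Also $Eg'=(|\beta|-e\gamma)g'$. Thus $e\gamma\ge n$, a contradiction. ∎

**Lemma A.2 (Uniform decay).** Let $\mathcal K$ be a compact set of real polynomials of bounded degree with $\alpha_0\ge a$. There are a neighborhood $\mathcal N$ of $\mathcal K$ and a real cutoff $\chi$, equal to $1$ near $0$, such that $I(P,\lambda)=\int e^{i\lambda P}\chi$ is $O(\lambda^{-a+\epsilon})$ uniformly on $\mathcal N$, for every $\epsilon>0$.

*Proof.* We use the tensor power trick. By Theorem 3.4(ii), choose $\chi$ and a cutoff $\kappa\ge0$, equal to $1$ near $\overline{\mathcal N}$, with $\alpha_p(P)\ge a$ on $\operatorname{supp}\kappa\times\operatorname{supp}\chi$.

The integral $\int\kappa(P)|I(P,\lambda)|^{2k}dP$ is oscillatory, with polynomial phase $\sum_{i=1}^{2k}(-1)^iP(x_i)$ in the variables $(P,x_1,\dots,x_{2k})$. Restricting to fixed $P$ and using (i) and (iii), this phase has minimal exponent at least $2ka$. By (iv), the integral is $O_k(\lambda^{1-2ka})$.

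Now $|\nabla_PI|=O(\lambda)$. If $|I|=t$ at a point of $\mathcal N$, then $|I|\ge t/2$ on a ball of radius comparable to $t/\lambda$. With $w$ the number of coefficients, this gives $t^{2k+w}=O_k(\lambda^{w+1-2ka})$. Take $k$ large. ∎

### A.2 Counting degenerate cubics

In Sections A.2 and A.3 all spaces are complex, and codimension means that of the Zariski closure. We use three standard counts:

- Matrices of size $b\times n$ and rank $k$ have codimension $(n-k)(b-k)$.
- Quadratic forms of corank $r$ have codimension $\binom{r+1}2$.
- If a constructible condition has codimension at least $k$ for each fixed witness, and the witnesses form an $l$-dimensional family, then having a witness has codimension at least $k-l$.

Let $\mathcal C(r,b)$ be the space of cubic forms

$$\Psi(x,y)=C(x)+\sum_{i=1}^by_iQ_i(x),\qquad x\in\mathbb C^r.$$

For an integer $D$, call $\Psi$ *$D$-degenerate* if $2\alpha_0(\Psi)<r+1-D$. This is a closed condition, and it forces $D\le r$. Let $h(r,b,D)$ be its codimension.

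**The splitting count.** Consider polynomials

$$P=H(x)+y\cdot Ax+\Psi(x,y)+(\text{terms of order}\ge4),$$

where $H$ is a quadratic form and $\Psi\in\mathcal C(n,b)$. Suppose that $A$ has rank $k$ and that $H|_{\ker A}$ has a radical of dimension $r$.

The Hessian of $P$ then has rank $n+k-r$. Its kernel $K$ consists of the points $(x,\ell(x)+y')$, where $x$ is in the radical, $y'\in\ker A^\top$, and $\ell$ is a fixed linear map. Restriction to $K$ is therefore a linear surjection $\mathcal C(n,b)\to\mathcal C(r,b-k)$. Giving weight $\frac13$ to $K$ and $\frac12$ to a complement, Theorem 3.4 yields

$$2\alpha_0(P)\ge n+k-r+2\alpha_0(\Psi|_K).\tag{1}$$

So $2\alpha_0(P)<n+1-D$ forces $\Psi|_K$ to be $(D+k)$-degenerate. The triples $(H,A,\Psi)$ with $\operatorname{rank}A=k$ for which this happens form a constructible set of codimension at least

$$(n-k)(b-k)+\min_{D+k\le r\le n-k}\Big\{\tbinom{r+1}2+h(r,b-k,D+k)\Big\}.\tag{2}$$

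For $D\ge0$ define

$$\theta(D)=\min\{\tbinom D2,4D\},\qquad\tau(D)=\min\{\tbinom{D+2}3,3D^2\},\qquad T(b,D)=\theta(D)b+\tau(D).$$

Both $\theta$ and $\tau$ are nondecreasing. The binomial attains the minimum for $D\le9$ in $\theta$ and for $D\le14$ in $\tau$. For $D\ge1$,

$$\theta(D)-\theta(D-1)\le D-1,\qquad\tau(D)-\tau(D-1)\le\tbinom{D+1}2,\qquad\tau(D)\le\tbinom{3D-1}2.\tag{3}$$

**Proposition A.3.** For $0\le D\le r$ and $b\ge0$, we have $\binom{r+1}2+h(r,b,D)\ge T(b,D)$.

*Proof.* We use induction on $r+b$. The case $D=0$ is trivial, so let $D\ge1$. Put $R=\binom{r+1}2$ and $b_0=R-\binom{D+1}2\ge0$.

**Step 1: The case $b>b_0$.** We claim that for degenerate $\Psi$, the span $W$ of the $Q_i$ has dimension at most $b_0$. Suppose instead that $W$ has codimension less than $\binom{D+1}2$ among quadratic forms.

Scaling $x$ removes $C$ without increasing $\alpha_0$. By Borel's fixed point theorem, the closure of the $GL_r$-orbit of $W$ in the Grassmannian contains a Borel-fixed space $W_0$. This space is spanned by monomials and is closed under lowering their indices. By its codimension, it contains a monomial in the last $D$ variables. Hence it contains $x_1^2,\dots,x_{r-D+1}^2$. Theorem 3.4(i)–(iii) gives

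$$2\alpha_0(\Psi)\ge2\alpha_0\Big(\sum_{i\le r-D+1}y_ix_i^2\Big)=r+1-D,$$

which proves the claim.

Thus $y\cdot Q$ vanishes for all $y$ in some subspace of dimension $b-b_0$. Such subspaces have $(b-b_0)b_0$ parameters, and each imposes $(b-b_0)R$ conditions. The form on a complement is still degenerate. Therefore

$$h(r,b,D)\ge(b-b_0)\tbinom{D+1}2+h(r,b_0,D).$$

Induction applies because $\binom{D+1}2\ge\theta(D)$.

**Step 2: The case $r\ge2b+3D-2$.** Here (3) gives

$$R\ge\tbinom{2b+3D-1}2\ge(6D-2)b+\tbinom{3D-1}2\ge T(b,D).$$

In the remaining case, $b\le b_0$ and $2(r+b)/3\ge r+1-D$. Apply Lemma A.1 in all $r+b$ variables. A degenerate $\Psi$ then has a critical point $p=(x_0,y_0)\ne0$ with $2\alpha_p(\Psi)<r+1-D$. We count the two kinds of such points separately.

**Step 3: Points with $x_0=0$.** The line through $p$ has $b-1$ parameters. Normalize $y_0=e_1$ and restrict to $y_1=1$. The result has the form used in (2), with $H=Q_1$, $A=0$ and $b-1$ variables $y$. By induction, these forms have codimension at least $T(b-1,D)-(b-1)$. Adding $R$ gives at least $T(b,D)$, since $R-b\ge\binom{D+1}2\ge\theta(D)$.

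**Step 4: Points with $x_0\ne0$.** The line through $p$ has $r+b-1$ parameters. A linear change preserving $\mathcal C(r,b)$ makes $p=(e_1,0)$. Write

$$\Psi=ax_1^3+x_1^2\ell(x',y)+x_1\big(H(x')+y\cdot Ax'\big)+\Psi'(x',y).$$

Criticality means $a=0$ and $\ell=0$, which is $r+b$ conditions. Restrict to $x_1=1$ and apply (2) with $n=r-1$ and with $D-1$ in place of $D$. By induction, the forms with $\operatorname{rank}A=k$ have codimension at least

$$(r-1-k)(b-k)+T(b-k,D-1+k).$$

They exist only if $r\ge D+2k$.

If $k=0$, adding $R$ gives at least $T(b,D)$ by (3). If $k\ge1$, the same holds because

$$R\ge\tfrac12(D+2k)^2\ge4Dk\ge k\theta(D)\quad\text{and}\quad T(b-k,D-1+k)\ge T(b,D)-k\theta(D).\qquad∎$$

### A.3 The codimension of harmful jets

For a polynomial map $G:(\mathbb C^m,0)\to(\mathbb C^d,0)$, put $\Phi_G(x,\omega)=\omega\cdot G(x)$. Let $B_j$ be the set of 3-jets at $0$ of maps $G$, of any degree, such that

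$$2\alpha_{(0,\omega_0)}(\Phi_G)<2d+j+1\quad\text{for some }\omega_0\ne0.\tag{4}$$

**Theorem A.4.** If $q\ge q_j$, then $\operatorname{codim}B_j\ge m_j$. If $j\le2$ and $q>j+3$, then $\operatorname{codim}B_j\ge m_{j+3}$.

*Proof.* Condition (4) forces $\omega_0\cdot dG(0)=0$. Stratify by $\operatorname{rank}dG(0)=d-c$, where $c\ge1$. This stratum has codimension $c(q+c)$, which is at least $m_j$ if $c\ge q-j$. So assume $D:=q-j-c\ge1$, and put $b=c-1$. Write the codimension of the corresponding part of $B_j$ as $c(q+c)+E$. We bound $E$ in two ways.

**Step 1: A bound from the cubic terms.** The line through $\omega_0$ has $d-1$ parameters. Normalize $\omega_0=e_d$ and restrict to $\omega=(y,1)$. Criticality imposes $m$ conditions.

Apply (2) with $n=m$, with $d-1$ variables $y$, with $k=d-c$, and with $m-2d-j$ in place of $D$. By Proposition A.3, the codimension is at least $m-(d-1)+(q+c)(c-1)+T(b,D)$. Equivalently,

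$$E\ge T(b,D)-b.\tag{5}$$

**Step 2: A bound from the quadratic terms.** Let $N=q+c$. Choose linear coordinates $x=(u,v)\in\mathbb C^{d-c}\times\mathbb C^N$ and $\omega=(\nu,y)$ in which $dG(0)x=(u,0)$. Then $\omega_0=(0,y_0)$. Let $Q(v)$ be the quadratic part of the last $c$ components of $G(0,v)$. For fixed $dG(0)$, it ranges freely over systems of $c$ quadratic forms.

Give $u,v,\nu,y-y_0$ the weights $\frac32,1,\frac12,0$. The lowest part of $\Phi_G$ is $\nu\cdot u+y\cdot Q(v)$. Thus (4) implies

$$2\alpha_{(0,y_0)}(y\cdot Q)<2c+j+1=N+1-D\le N.$$

By Lemma A.1, the same bound holds at a point with $v\ne0$ and $y\ne0$. The two lines through $v$ and $y$ have $N+c-2$ parameters, and criticality imposes $N+c-1$ conditions on $Q$.

Normalize both vectors to $e_1$ and restrict to $v_1=y_1=1$. The quadratic part becomes $H(v')+y'\cdot Av'$, with $H$ and $A$ free. If $A$ has rank $k=c-1-i$, then (1) forces $H|_{\ker A}$ to have corank at least $D+k-1$. Since $N-1-k=q+i$ and $D+k=q-j-1-i$,

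$$E\ge\min_{0\le i<c}\Big\{1+i(q+i)+\tbinom{q-j-1-i}2\Big\}=1+\tbinom{q-j-1}2.\tag{6}$$

**Step 3: The first assertion.** Put $p=q-j=b+D+1$. The hypothesis says that $p\ge43+j/2$ and $p\ge20+3j$. We need

$$E\ge m_j-c(q+c)=D(3p+j-D)=3Db+D(2D+3+j).$$

For $D\le7$ we use (6). It suffices to treat $D=7$, where twice the difference between the two sides is

$$p^2-45p+102-14j\ge p^2-73p+1306>0.$$

For $D\ge8$ we use (5), and must show

$$(\theta(D)-3D-1)b+\tau(D)\ge D(2D+3+j).$$

For $D=8$ this reads $3(p-9)+120\ge152+8j$, which holds. For $D\ge9$ it reads

$$(D-1)b+(\tau(D)-2D^2)\ge D(3+j),$$

and both terms on the left are nonnegative. If $b\ge(p-1)/2$, the first term is at least $\frac49D(19+3j)\ge D(3+j)$. Otherwise $D>(p-1)/2\ge\max\{21,3+j\}$, and the second term equals $D^2\ge D(3+j)$.

**Step 4: The second assertion.** If $D\le3$, then $c(q+c)\ge m_{j+3}$. Otherwise

$$m_{j+3}-c(q+c)=3(D-3)b+(D-3)(2D+j).$$

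We have $\theta(D)-1\ge3(D-3)$, since $\binom D2\ge3D-6$. We also have $\tau(D)\ge2(D-3)(D+1)$, since $D(D+2)\ge12(D-3)$. As $j\le2$, the bound (5) suffices. ∎

### A.4 Proof of Theorem 4.1(a)

**Step 1: The generic set.** The Zariski closure of $B_j$ is invariant under changes of source coordinates. Its real points define a closed subset $\Sigma\subset J^3(M,\mathbb R^d)$. By Theorem A.4, $\Sigma$ is locally a finite union of submanifolds of codimension greater than $m$. The encoders whose 3-jets avoid $\Sigma$ form an open set by compactness, and a dense set by Thom's transversality theorem. Fix such an $f$, and put $a=d+(j+1)/2$.

**Step 2: Reduction to an oscillatory integral.** Up to a constant, the Littlewood–Paley piece of $f_*(\phi\mu)$ at frequency $\lambda$ is $\lambda^dJ(z,\lambda)$, where

$$J(z,\lambda)=\iint e^{i\lambda\omega\cdot(f(x)-z)}\beta(\omega)\phi(x)\,d\mu(x)\,d\omega,\qquad\beta\in C_c^\infty(\mathbb R^d\setminus0).$$

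By the Littlewood–Paley description of Hölder spaces, it suffices to show $\sup_z|J|=O(\lambda^{-a+\epsilon})$ for every $\epsilon>0$. Away from $f(M)$ the integral in $\omega$ decays rapidly, so we may keep $z$ in a compact set.

**Step 3: Reduction to polynomials.** Let $\delta=\lambda^{-\epsilon}$ with $\epsilon<\frac12$. Working in finitely many charts, cut the amplitude into $O(\delta^{-m-d})$ smooth pieces at scale $\delta$.

On a piece centered at $(x_0,\omega_0)$, replace $f$ by its Taylor polynomial $f(x_0)+G$, of a fixed degree exceeding $(a+1)/\epsilon$. The total error is $O(\lambda^{-a})$. The recentered phases

$$(\omega_0+\omega)\cdot(f(x_0)-z+G(x))$$

lie in a compact family independent of $\lambda$. Each member has $\alpha_0\ge a$. Indeed, the origin is not critical if $z\ne f(x_0)$, and otherwise we use $j^3G\notin B_j$.

Take $\chi$ from Lemma A.2. For large $\lambda$, a recentered amplitude $\psi$ satisfies $\psi=\chi\psi$. Expand the second factor by Fourier inversion. We have $\|\hat\psi\|_1=O(1)$, and frequencies $|\zeta|>\lambda^{1/2}$ contribute $O(\lambda^{-a})$. Each other frequency changes the phase by a linear term of size at most $\lambda^{-1/2}$, so Lemma A.2 applies.

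Summing the pieces gives $J=O(\lambda^{-a+\epsilon(m+d+1)})$, as required.

Finally, $F_f^*=\rho_\eta/\rho$, and $\rho>0$ on $\Omega_f$ by the local form of a submersion. ∎

### A.5 Proof of Theorem 4.1(b)

Replace $\eta$ by a nonconstant scalar component. Let $x_0$ maximize it, and choose $x_1$ with $\eta(x_1)<\eta(x_0)$. Put $c=q-j$ and $N=2c+j$. Then $m\ge cN$, which implies $d\ge c$.

**Step 1: Two models.** For the Hölder and continuity claims, use the *definite* model

$$Q(v)=(|v|^2,0,\dots,0),\qquad Q:\mathbb R^N\to\mathbb R^c.$$

For the Lipschitz claim, $N=2c+2$. Split $v$ into blocks $v_0,\dots,v_c$ of sizes $1,3,2,\dots,2$, and use the *indefinite* model $Q_i(v)=|v_i|^2-|v_0|^2$ for $1\le i\le c$.

In the indefinite model, $0$ is a regular value of $Q$ on the unit sphere, because all blocks are nonzero there. The squared block norms of a uniform point on the sphere have a Dirichlet law. So the image of spherical measure under $Q$ has a density $\pi(t)$ proportional to $(|v_1|^2/|v_0|^2)^{1/2}=(1+t_1/|v_0|^2)^{1/2}$. Here $|v_0|^2$ is affine in $t$ and positive at $0$. Hence $\nabla\pi(0)\neq0$.

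**Step 2: A persistent singular point.** In both models $v\mapsto dQ(v)$ is injective. Since $m\ge cN$, there is a linear map $U$ from $\mathbb R^{d-c}$ to $c\times N$ matrices such that $(u,v)\mapsto dQ(v)+U(u)$ is onto. In coordinates centered at $x_0$, put

$$f_0(u,v)=(u,\ Q(v)+U(u)v).$$

Near $x_1$, let $f_0$ be a submersion with $f_0(x_1)=0$. By relative transversality, extend $f_0$ so that $0$ is a regular value on $M\setminus\{x_0\}$. Fix a cutoff $0\le\kappa\le1$, equal to $1$ near $x_0$ and supported within a small radius $r_0$ chosen below.

Let $f$ be close to $f_0$, with closeness depending on $r_0$. Use its first $d-c$ components as the coordinates $u$. By the implicit function theorem, the $v$-derivative of its other components vanishes at some point $x_f$ near $x_0$. Translate so that $x_f=0$ and $f(x_f)=0$. Then

$$f(0,v)=(0,g(v)),\qquad g(v)=Q_f(v)+O(|v|^3),$$

where $Q_f$ is quadratic and $g$ is smoothly close to $Q$. A regular preimage near $x_1$ shows that $0\in\Omega_f$.

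The measures $f_*((1-\kappa)\mu)$ and $f_*((1-\kappa)\eta\mu)$ have densities $\rho'$ and $\rho'_\eta$ that are smooth near $0$. For $f=f_0$, the number $\eta(x_f)\rho'(0)-\rho'_\eta(0)$ is a fiber integral of the nonnegative function $(\eta(x_0)-\eta)(1-\kappa)$. A neighborhood of $x_1$ contributes at least some $2\beta_0>0$, independent of $r_0$. By continuity,

$$\eta(x_f)\rho'(0)-\rho'_\eta(0)\ge\beta_0.\tag{7}$$

**Step 3: A local identity.** Suppose that $F_f^*$ has the regularity in question. Near $0$ it agrees almost everywhere with a global function $F$ of the same regularity, with $|F|\le\|\eta\|_\infty$. Put

$$S(t)=(F\rho'-\rho'_\eta)(0,t),\qquad w(v)=\Big[(\eta-F\circ f)\,\kappa\,\frac{d\mu}{du\,dv}\Big](0,v).$$

The measure $f_*((\eta-F\circ f)\mu)$ vanishes near $0$. Test it against $\chi(t)$ times an approximate identity in $u$. By continuity,

$$\int\chi(g(v))\,w(v)\,dv=\int\chi(t)\,S(t)\,dt\tag{8}$$

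for smooth $\chi$ supported near $0$.

If $w(0)=0$, then $F(0)=\eta(x_f)$, so $S(0)\ge\beta_0$ by (7). We obtain a contradiction by proving both $w(0)=0$ and $|S(0)|<\beta_0$.

**Step 4: The definite model.** Here $g_1(v)\ge|v|^2/2$ on $\operatorname{supp}w$. By (8), $S$ vanishes near $0$ on $\{t_1<0\}$. Its regularity gives $S(0)=0$ and $S(t)=o(|t|^{j/2})$.

Apply (8) to $\chi(t/\epsilon)$, where $\chi\ge0$ and $\chi(0)>0$. The right side is $o(\epsilon^{c+j/2})=o(\epsilon^{N/2})$. The left side is

$$\epsilon^{N/2}\Big(w(0)\int\chi(Q_f(v))\,dv+o(1)\Big).$$

Hence $w(0)=0$.

**Step 5: The indefinite model.** Now $w$ and $S$ are Lipschitz. For $0<r\le2r_0$, push the measure $w(r\xi)\,d\xi$ on the unit sphere forward by $\xi\mapsto r^{-2}g(r\xi)$. These maps extend smoothly to $r=0$, and are uniformly submersive over a fixed ball $|t|\le t_0$. On that ball the resulting densities $\pi_r$ satisfy

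$$|\pi_r|\le C_0,\qquad\|\pi_r-w(0)\pi_f\|_{\mathrm{Lip}}=O(r).$$

Here $C_0$ is independent of $f$, $F$ and $r_0$. The function $\pi_f$ is the smooth density defined as in Step 1 for $Q_f$, so $\nabla\pi_f(0)\ne0$.

Let $\chi$ be supported in this ball. Apply (8) to $\chi(t/\epsilon)$, use polar coordinates, and divide by $\epsilon^c$. Since $N=2c+2$,

$$\int\chi(t)S(\epsilon t)\,dt=O(\epsilon)+\int_{\sqrt\epsilon}^{2r_0}r\int\chi(t)\,\pi_r(\epsilon t/r^2)\,dt\,dr.$$

First take $\chi\ge0$ with integral one, and let $\epsilon\to0$. This gives $|S(0)|\le2C_0r_0^2$, and we choose $r_0$ so that this is less than $\beta_0$.

Next take $\int\chi=0$ and $\int t\chi(t)\,dt=\nabla\pi_f(0)$. The left side is $O(\epsilon)$. The inner integral on the right is

$$\frac{\epsilon}{r^2}\Big(w(0)|\nabla\pi_f(0)|^2+O(r)+O(\epsilon/r^2)\Big).$$

So the right side equals $\frac12w(0)|\nabla\pi_f(0)|^2\,\epsilon\log(1/\epsilon)+O(\epsilon)$. Hence $w(0)=0$. ∎

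### A.6 Proofs for Section 5

*Proof of Corollary 5.1.* For $x\in M$ and a unit linear functional $\ell$ on scalar 3-jets at $x$, put $\Theta(a,b)=\ell(j^3_x\sigma(a\cdot x+b))$. This is analytic in $(a,b)$, and

$$\partial_a^\gamma\Theta(0,b)=\sigma^{(|\gamma|)}(b)\,\ell(j_x^3x^\gamma).$$

Polynomials span all jets and $\sigma$ is not a polynomial, so $\Theta\not\equiv0$. At each zero of $\Theta$, some derivative of $\Theta$ in $(a,b)$, possibly of order zero, therefore vanishes and has nonzero gradient in $(a,b)$.

It follows that the tuples $(x,\ell,W_1,b_1)$ for which $\ell$ kills all $w_1$ neurons lie in countably many submanifolds of codimension $w_1$. The pairs $(x,\ell)$ have $m+\binom{m+3}3-1<w_1$ parameters. So for almost every first layer, the neurons span the 3-jets at every point of $M$.

Fix such a first layer, all biases, and full-rank matrices $W_3,W_4,\dots$. The map from the second preactivation to $z_k$ is a submersion, and so induces a submersion on 3-jets. Hence $(x,W_2)\mapsto j_x^3z_k$ is a submersion. The preimage of $\Sigma$ has codimension greater than $m$, so it projects to a null set of matrices $W_2$. Fubini's theorem and Section A.4 finish the proof. ∎

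*Proof of Proposition 5.2.* Choose $x_1,x_2$ with $\eta(x_1)\ne\eta(x_2)$. Take coordinates $(u,v)\in\mathbb R^{d-1}\times\mathbb R^{q+1}$ centered at $x_i$. There, let the $i$-th component of $f_0$ be $|v|^2$ and the other components be $u$.

The punctured neighborhoods map into the complement of the ray $\{-t(e_1+e_2):t\ge0\}$. This complement is contractible. So $f_0$ extends smoothly to $M$ with $f_0^{-1}(0)=\{x_1,x_2\}$.

For $f$ near $f_0$, only points near $x_1$ or $x_2$ map near $0$. By the Morse lemma with parameters, these two neighborhoods cover one side each of two hypersurfaces, close to $\{z_1=0\}$ and $\{z_2=0\}$. The hypersurfaces cross transversally at some point $z_f$ near $0$.

Consider the open sector covered only by the $i$-th neighborhood. As $z\to z_f$ in this sector, the fiber $f^{-1}(z)$ shrinks to a point $x_i'$ near $x_i$. So $F^*_f$ has essential limit $\eta(x_i')$ there. The limits for $i=1$ and $i=2$ differ. ∎
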